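# THE DHS CONJUGATE GRADIENT METHOD WITH EXACT LINE SEARCH IN THE PLANE: SUPERLINEAR CONVERGENCE FROM A SET OF POSITIVE DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local rate of the DHS method of Dong, He, Kong and Li in two variables. Line searches are exact and the restart threshold is too small to act, so the method coincides with the Wei–Yao–Liu method. Suppose that the objective is $C^4$ and that, at a minimizer, its third derivative is nonzero and its Hessian is positive definite with condition number $\kappa>1$. We prove that the starting points for which $\|g_k\|=\exp(-k^{3/2+o(1)})$ have positive lower density at the minimizer, however large $\kappa$ is. They have density one if $\kappa\le100$. An analogous result holds for quadratics with a perturbed first direction, where the classical method either terminates or converges only linearly.

**Keywords:** conjugate gradient method; Wei–Yao–Liu formula; superlinear convergence; exact line search; area-preserving map

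**2010 MR Subject Classification:** 90C30; 65K10

## 1 Introduction

We are concerned with the problem

$$\min f(x),\tag{1.1}$$

where $f$ is smooth. With $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, a conjugate gradient (CG) method computes

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\quad d_1=-g_1,\quad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$

The Fletcher–Reeves, Hestenes–Stiefel and Wei–Yao–Liu [1, 2] choices are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{WYL}=\frac{g_k^T\bar y_{k-1}}{\|g_{k-1}\|^2},\tag{1.3}$$

where $\bar y_{k-1}=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}$. The DHS method of Dong, He, Kong and Li [3] is a three-term variant built on $\bar y_{k-1}$. They proved sufficient descent, and proved that $g_k\to0$ under the Wolfe conditions when the level set is bounded and the gradient is Lipschitz.

Fast local convergence of CG methods is usually obtained by restarting, as in Cohen's $n$-step quadratic rate [4]. Crowder and Wolfe [5] showed that an unrestarted method with a wrong first direction can converge linearly on a quadratic. Powell [6] proved that, on a convex quadratic with an arbitrary downhill first direction, the classical method either terminates or converges only linearly. In [7] he showed that the FR method can be slow even in two variables. Das Gupta et al. [8] obtained worst-case bounds for strongly convex functions. Superlinear rates are known for some gradient methods on quadratics, such as the Barzilai–Borwein method in two variables [9] and cyclic steepest descent with two distinct eigenvalues [10]. We know of no published superlinear rate for a WYL-type method without restarts.

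In this paper we show that, in two variables and with exact line searches, the DHS method can attain the rate

$$\frac{k^{3/2}}{\log k}\le\log\frac1{\|g_k\|}\le k^{3/2}\log k\quad\text{for all large }k,\tag{1.4}$$

without ever restarting. Under the hypotheses stated in the abstract, this happens for a positive proportion of the starting points near the minimizer, for every $\kappa>1$. The proportion tends to one if $\kappa\le100$. We do not decide whether it tends to one for larger $\kappa$.

The difficulty is that one iteration can amplify the loss of conjugacy by a factor of order $\sqrt\kappa$. We therefore follow areas rather than single orbits. Two ideas come from dynamics: exit-time counting for volume-preserving maps [11], and the proof of absolute continuity of stable foliations [12]. The versions we need are proved here.

Section 2 reduces the method to a planar map. Section 3 proves the convergence theorems, and Section 4 gives an example.

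## 2 The DHS Method and Its Properties

Fix $\lambda>1$ and $\varepsilon_1>0$. The DHS method restarts with $d_k=-g_k$ if $d_{k-1}^Ty_{k-1}\le\varepsilon_1\|d_{k-1}\|\|y_{k-1}\|$. Otherwise it takes

$$d_k=-g_k+\frac{(g_k^T\bar y_{k-1})\,d_{k-1}+\frac{\|g_k\|}{\|g_{k-1}\|}(g_k^Td_{k-1})\,g_{k-1}}{\max\{d_{k-1}^Ty_{k-1},\ \lambda|d_{k-1}^Tg_k|\}}.\tag{2.1}$$

**Algorithm 2.1** (DHS method with exact line search)

**Step 1** Choose $x_1$, and put $d_1=-g_1$ and $k=1$.

**Step 2** If $g_k=0$, stop. Otherwise let $x_{k+1}$ be the first local minimizer of $f$ on the ray $x_k+\alpha d_k$, $\alpha>0$.

**Step 3** Increase $k$ by one, compute $d_k$ by the rule above, and return to Step 2.

Let $x^*$ be a minimizer whose Hessian $A$ is positive definite with condition number $\kappa$. A run started near $x^*$ stays in a small convex component of a level set. There, Kantorovich's inequality for the averaged Hessian gives

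$$d_k^Ty_k\ge\Big(\frac{2\sqrt\kappa}{1+\kappa}-o(1)\Big)\|d_k\|\|y_k\|.$$

So if $\varepsilon_1<2\sqrt\kappa/(1+\kappa)$, no restart occurs. Since $g_k^Td_{k-1}=0$, formula (2.1) becomes

$$d_k=-g_k+\beta_k^{WYL}d_{k-1},\qquad g_k^Td_k=-\|g_k\|^2.\tag{2.2}$$

This suggests the following question.

*Once the restart test has become inactive, can the ratio $\|g_k\|/\|g_{k-1}\|$ restore conjugacy by itself, even on an ill-conditioned problem?*

From now on we work in $\mathbb R^2$. Put

$$e(\theta)=(\cos\theta,\sin\theta)^T,\qquad e^\perp(\theta)=e(\theta+\pi/2),\qquad \sigma(t)=\frac t{\sqrt{1+t^2}}.$$

By (2.2) we may write $g_k=\rho e(\theta)$ and $d_k=-\rho(e+te^\perp)$ with $\rho$ real. We call $z=(\theta,t)$ the *state*. A subscript $+$ refers to the next iteration.

Let $\mu_1<\mu_2$ be the eigenvalues of $A$, and define $R(\theta)$ and $h(\theta)$ by $Ae^\perp=R\,(he+e^\perp)$. In eigenvector coordinates,

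$$R=\mu_1\sin^2\theta+\mu_2\cos^2\theta,\qquad h=\frac{(\mu_2-\mu_1)\sin\theta\cos\theta}{R},\qquad \max|h|=H:=\frac{\kappa-1}{2\sqrt\kappa}.$$

**Lemma 2.1** Put $\theta_+=\theta+\pi/2+\arctan t$. Then $g_{k+1}=\rho_+e(\theta_+)$, where $\rho_+=-\rho u/\sqrt{1+t^2}$ for a real number $u$. If $u\ne0$, the ratio $r=\|g_{k+1}\|/\|g_k\|$ and the cosine $c$ of the angle between $g_k$ and $g_{k+1}$ satisfy

$$r=\frac{|u|}{\sqrt{1+t^2}},\qquad c=\operatorname{sgn}(u)\,\sigma(t),\qquad t_+=(1-c)u=u-|u|\sigma(t).\tag{2.3}$$

If $f$ is quadratic with Hessian $A$, then $u=t-h(\theta_+)$.

**Proof** In the frame at $\theta_+$,

$$d_k=\rho\sqrt{1+t^2}\,e_+^\perp,\qquad g_k=-\frac{\rho\,(te_++e_+^\perp)}{\sqrt{1+t^2}}.$$

Since $g_{k+1}\perp d_k$, the form of $g_{k+1}$ and the formulas for $r$ and $c$ follow. Also

$$\beta_{k+1}^{WYL}d_k=r^2(1-c)d_k=-\rho_+(1-c)u\,e_+^\perp,$$

which gives $t_+$. Finally, $y_k$ is parallel to $(t-u)e_++e_+^\perp$. For a quadratic it is parallel to $Ae_+^\perp$, so $t-u=h(\theta_+)$. ∎

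For a quadratic, the state therefore evolves by $T=K\circ\Phi$, where

$$\Phi(\theta,t)=(\theta_+,\ t-h(\theta_+)),\qquad K(\theta,u)=\big(\theta,\ u-|u|\,\sigma(u+h(\theta))\big).$$

We may take $\theta$ modulo $\pi$. The map $\Phi$ alone describes the FR method. Define the *defect*

$$E(\theta,t)=R(\theta)\,t\,(t+h(\theta)).$$

It vanishes when $d_k$ is the steepest descent direction ($t=0$) or the Newton direction ($t=-h$).

**Lemma 2.2** The following statements hold.

(i) The bijection $\Phi$ preserves area and $E$, and $E(z)=R(\theta_+)\,tu$.

(ii) Where $u\neq0$,

$$E(Tz)=(1-c)(1-r)E(z),\qquad \det DT=(1-c)(1-r-rc).\tag{2.4}$$

(iii) Let $\psi(\theta)$ be the oriented angle from $e$ to $Ae$, and put $P(\theta)=\theta+\psi(\theta)$. Then $T(\theta,0)=(\theta+\pi/2,\tan\psi)$ and $T^2(\theta,0)=(P(\theta)+\pi,0)$.

**Proof** (i) The map $\Phi$ is a composition of two shears. Using $e+te^\perp=-\sqrt{1+t^2}\,e_+^\perp$ and $e^\perp=(e_+-te_+^\perp)/\sqrt{1+t^2}$, we get

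$$R(\theta)(t+h(\theta))=(e^\perp)^TA(e+te^\perp)=R(\theta_+)u.$$

Multiplying by $t=u+h(\theta_+)$ proves (i).

(ii) We have $t_+=(1-c)u$ and $t_++h(\theta_+)=(1-r)t$, which give the first identity. The $u$-derivative of the second component of $K$ is $1-c-r(1-c^2)$, which gives the second.

(iii) The first formula follows from $h(\theta+\pi/2)=-\tan\psi(\theta)$. At the resulting state $t+h=0$, so the next value of $u$ is zero by the display above. ∎

The measure $d\nu=d\theta\,dt/|E|$ is adapted to $T$. By (2.4), the Jacobian of $T$ with respect to $\nu$ is

$$J=\Big|1-\frac{rc}{1-r}\Big|,\qquad\text{where}\quad rc=\frac{E}{R(\theta_+)(1+t^2)}.\tag{2.5}$$

Thus $T$ nearly preserves $\nu$ when the defect is small and $r$ is not too close to $1$.

## 3 Convergence Analysis

We first treat quadratics and then pass to general functions, under the following hypotheses.

**Assumption 3.1**

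*Smoothness Assumption:* $f:\mathbb R^2\to\mathbb R$ is $C^4$ near a minimizer $x^*$, and $A=\nabla^2f(x^*)$ is positive definite with $\kappa=\mu_2/\mu_1>1$.

*Threshold Assumption:* $\varepsilon_1<2\sqrt\kappa/(1+\kappa)$.

The letter $C$ denotes positive constants independent of the small parameters $\delta,\tau$ and of the iteration index. We write $a\asymp b$ for $C^{-1}a\le b\le Ca$. For small $\delta>0$, put

$$\ell=\log\frac1{|E|},\qquad q(\theta)=\min\{1,\ \big|1-|h(\theta)|\big|\},$$

$$\Omega=\{z:0<|E(z)|\le\delta\},\qquad G=\{z\in\Omega:\ |E(z)|\le q(\theta_+)^{20}\}.$$

On $\Omega$ we have $|t|\le H+1$, and hence

$$1-c\asymp1,\qquad r\asymp|t_+|,\qquad |E|\asymp|t\,t_+|.\tag{3.1}$$

In particular, an orbit $z_n$ in $\Omega$ satisfies

$$C^{-1}|E(z_n)|\le r_n\le C,\qquad r_nr_{n+1}\asymp|E(z_{n+1})|.\tag{3.2}$$

**Lemma 3.1** For small $\delta$ the following statements hold.

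(i) We have $\nu\{z\in\Omega:\ell\le\Lambda\}\le C\Lambda^2$ and $\nu\{z\in\Omega:q(\theta_+)\le\ell^{-4}\}<\infty$. Moreover $\nu(\Omega\setminus G)\to0$ as $\delta\to0$.

(ii) On $G$ we have $|1-r|\ge q(\theta_+)/2$ and $|J-1|\le C|E|^{19/20}$. Moreover $\omega:=\int_G|J-1|\,d\nu\to0$ as $\delta\to0$.

(iii) The map $T$ is injective on $G$.

**Proof** (i) For fixed $\theta$, the set $\{|E|\le x\}$ has length at most $C\min\{x/|h|,\sqrt x\}$. The zeros of $h$ are simple, so

$$\nu\{x/2<|E|\le x\}\le C\log(1/x).\tag{3.3}$$

The equations $h=\pm1$ are quadratic in $\tan\theta$, so $\{q\le y\}$ has length at most $C\sqrt y$. For $y\le1/2$, the part of the set in (3.3) on which $q\le y$ thus has measure at most $C\sqrt y$. By Lemma 2.2(i), we may evaluate $q$ at either $\theta$ or $\theta_+$. Summing over dyadic $x$ proves (i).

(ii) The first bound is clear if $r\le1/2$. Otherwise $t=O(E)$, and

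$$\big|r-|h(\theta_+)|\big|\le C|E|\le C\delta^{19/20}q(\theta_+),$$

which proves it. The other claims follow from (2.5) and (3.3).

(iii) Fix $\theta$ with $q(\theta)>0$, and put

$$\delta_\theta=\min\{\delta,q(\theta)^{20}\},\qquad I_\theta=\{u:|E(\theta,u)|\le\delta_\theta\}.$$

The set $I_\theta$ consists of one or two intervals. Apart from the points $0$ and $-h$, it is the fibre of $\Phi(G)$ over $\theta$. Regard $K$ as a function of $u$. It fixes $0$ and $-h$.

The factor $1-r-rc$ is continuous in $u$, and the estimates in (ii) show that it does not vanish on $I_\theta$. So $K$ is strictly monotone on each interval. If $|h|<1/4$, then $r<1/2$ on the convex hull of $I_\theta$, and $K$ increases there. If $|h|\ge1/4$, the two intervals and their images lie within $O(\delta)$ of $0$ and $-h$, respectively. In both cases $K$ is injective on $I_\theta$. ∎

The next lemma shows that more measure enters $\Omega$ than leaves it, for every $\kappa>1$.

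**Lemma 3.2** Let $W_0=\Omega\setminus T(G)$ and

$$\mathcal F=\int_0^\pi\frac1{R|h|}\log\frac{1+h^2}{(1-|h|)^2}\,d\theta.$$

Then $0<\mathcal F<\infty$ and, for small $\delta$,

$$\nu(W_0)\ge\nu(T(G)\setminus\Omega)+\nu(\Omega\setminus G)+\mathcal F-\omega.\tag{3.4}$$

On the fibre of $W_0$ over $\theta$ we have $|E|\ge C^{-1}q\delta_\theta$. The integral of $dt/|E|$ over this fibre is at most $C\log(2/q)$.

**Proof** The integrand of $\mathcal F$ is positive because $(1-|h|)^2<1+h^2$ for $h\ne0$. It is bounded near the zeros of $h$ and has only logarithmic singularities elsewhere.

Fix $\theta$ with $|h|\ne0,1$. The one-sided derivatives of $K$ at $0$ are $1\pm\sigma(h)$. Both one-sided derivatives at $-h$ equal $1-|h|$. The product of these four numbers is $(1-|h|)^2/(1+h^2)$.

Remove from $I_\theta$ the $\eta$-neighbourhoods of $0$ and $-h$, change variables by $K$, and let $\eta\to0$. At distance $s$ from either point, $1/|E|=1/(R|h|s)+O(1)$. Each of the four sides therefore contributes $-\log|K'|/(R|h|)$, and

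$$\int\big(1_{I_\theta}-1_{K(I_\theta)}\big)\frac{du}{|E|}=\frac1{R|h|}\log\frac{1+h^2}{(1-|h|)^2}+\int_{I_\theta}(1-J\circ\Phi^{-1})\frac{du}{|E|}.$$

The set $T(G)\setminus\Omega$ lies in $\{\delta<|E|\le C\delta\}$, so it has finite measure. Integrating over $\theta$ and using $\nu(\Omega\setminus\Phi(G))=\nu(\Omega\setminus G)$ gives (3.4).

By (2.4) and Lemma 3.1(ii), the endpoints of the intervals forming $K(I_\theta)$ have $|E|\ge C^{-1}q\delta_\theta$. Each component of $\{|E|<C^{-1}q\delta_\theta\}$ in the fibre contains $0$ or $-h$, and so lies in $K(I_\theta)$. This proves the lower bound on $|E|$.

If $|h|\ge1/4$, that bound shows that the fibre integral is at most $C\log(C\delta/(q\delta_\theta))\le C\log(2/q)$. If $|h|<1/4$, then $\delta_\theta=\delta$ and $|K(u)-u|\le\delta/\mu_1$ on $I_\theta$. The fibre of $W_0$ then has length at most $4\delta/\mu_1$, and the integral is bounded. ∎

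Let $\mathcal S_\delta$ be the set of states whose whole forward orbit lies in $G$ and for which $L_k=\sum_{n<k}\log(1/r_n)$ satisfies

$$\liminf_{k\to\infty}\frac{L_k(\log k)^{3/4}}{k^{3/2}}>0,\qquad \limsup_{k\to\infty}\frac{L_k}{k^{3/2}(\log k)^{1/2}}<\infty.\tag{3.5}$$

This set is forward invariant and increases with $\delta$. Condition (3.5) implies (1.4), and it is unaffected by adding $O(k)$ to $L_k$.

**Lemma 3.3** Let $W\subset\Omega$ be measurable. For $z\in W$, let $N(z)\le\infty$ be the first $n\ge0$ with $T^nz\notin G$. Let $X$ be the set of exit points $T^{N(z)}z$ with $N(z)<\infty$. Suppose that no point has more than $m$ representations $T^nz$ with $z\in W$ and $n\le N(z)$. Then

$$\nu(W\setminus\mathcal S_\delta)\le m\,(\nu(X)+3\omega).$$

**Proof** Let $J_n$ be the $\nu$-Jacobian of $T^n$, and put

$$D=\sum_{n<N}|J_{n+1}-J_n|=\sum_{n<N}J_n\,|J\circ T^n-1|.$$

Changing variables gives

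$$\int_WD\,d\nu\le m\omega,\qquad\int_{\{N<\infty\}}J_N\,d\nu\le m\nu(X).$$

Since $1\le J_N+D$, we obtain $\nu\{N<\infty\}\le m(\nu(X)+\omega)$. Also $\nu\{D>1/2\}\le2m\omega$.

Let $W'$ be the rest of $W$. There $N=\infty$ and $J_n\ge1/2$, so every measurable $B\subset\Omega$ satisfies

$$\int_{W'}\#\{n:T^nz\in B\}\,d\nu(z)\le2m\,\nu(B).\tag{3.6}$$

It remains to prove (3.5) almost everywhere on $W'$.

Apply (3.6) to $B=\{\ell\le2^j\}$, divide by $4^jj^{3/2}$, and sum over $j$. By Lemma 3.1(i), almost every orbit satisfies

$$\#\{n:\ell_n\le\Lambda\}=O\big(\Lambda^2(\log\Lambda)^{3/2}\big).\tag{3.7}$$

In particular $\ell_n\to\infty$. By (3.6) and Lemma 3.1(i), (ii), almost every orbit also has $|1-r_n|\ge\ell_n^{-4}/2$ for all large $n$. Fix an orbit with both properties.

We next bound $\ell_n$ from above. By (3.1), $|t_i|\le C\exp(-\ell_n/2)$ for $i=n$ or $i=n+1$. Compare the orbit of $z_i$ with that of $(\theta_i,0)$. By Lemma 2.2(iii), the $t$-coordinates of the latter are alternately zero and $\tan\angle(A^je,A^{j+1}e)$. These angles have total size at most $\pi/2$, and their tangents are bounded by $H$. So the $t$-coordinates have a bounded absolute sum.

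Since $T$ is Lipschitz on $|t|\le H+1$, the two orbits stay within $\exp(-\ell_n/4)$ of each other for $\ell_n/C$ steps. Hence, for large $n$,

$$\sum_{n\le j\le n+\ell_n/C}|t_j|\le C.$$

In this window, a step with $r_j\le1/2$ increases $\ell$ by at most $C(|t_j|+|t_{j+1}|)$, by (2.4). At most $C$ steps have $r_j>1/2$, and each increases $\ell$ by at most $C\log\ell_j$. So $\ell$ rises by at most $C\log\ell_n$ within the window. Consequently $\ell^2/\log\ell$ rises by at most a constant times the length of the window. Concatenating windows gives $\ell_k=O(\sqrt{k\log k})$.

Now (3.2) yields $2L_k=\sum_{n<k}\ell_n+O(k)$, and the upper bound in (3.5) follows. By (3.7), at least half of the indices $n<k$ have $\ell_n$ above a fixed positive multiple of $\sqrt k/(\log k)^{3/4}$. This gives the lower bound. ∎

We can now treat the setting of Crowder, Wolfe and Powell.

**Theorem 3.1** Let $f$ be a strictly convex quadratic on $\mathbb R^2$ with $\kappa>1$. Run (2.2) with exact line searches from $g_1=\rho e(\theta)\neq0$ and $d_1=-\rho(e+te^\perp)$. There is $p>0$ such that, for all small $\tau$, the pairs $(\theta,t)$ for which (1.4) holds occupy a proportion at least $p$ of the strip $[0,\pi)\times[-\tau,\tau]$. If $\kappa\le100$, this proportion tends to $1$ as $\tau\to0$. Both statements already hold for the set $\mathcal S_{C_1\tau}$, with a suitable constant $C_1$.

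**Proof** *Arbitrary $\kappa$.* Since $T$ is injective on $G$ and $W_0$ does not meet $T(G)$, Lemma 3.3 applies to $W_0$ with $m=1$. The exit points lie in $(\Omega\setminus G)\cup(T(G)\setminus\Omega)$. By (3.4),

$$\nu(W_0\cap\mathcal S_\delta)\ge\mathcal F-4\omega.$$

The fibre bound in Lemma 3.2 is integrable and independent of $\delta$. So there is a fixed $\eta>0$ such that, for all small $\delta$, the part of $W_0\cap\mathcal S_\delta$ with $|h|\ge\eta$ and $q\ge\eta$ has measure at least $\mathcal F/2$. On this part $|E|\asymp\delta$.

Each of its points has either $|t|\le C\delta$ or $|t|\ge\eta/2$. In the second case, (3.1) and (2.4) show that the image under $T$ has $|t|\le C\delta$ and $|E|\asymp\delta$. Since $J\ge1/2$, we obtain a subset of $\mathcal S_\delta\cap\{|t|\le C\delta\}$ of measure at least $\mathcal F/8$ on which $|E|\asymp\delta$. Its area is at least $\delta/C$. This proves the first statement.

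*The case $\kappa\le100$.* Here $H\le4.95$. Put $w=|t|+\sqrt{1+t^2}$ and

$$V=\begin{cases}8(1-c)E,&E>0,\\ \min\{w,2\}\,|E|,&E\le0.\end{cases}$$

Then $V\asymp|E|$ on $\Omega$. Recall that $c$ has the sign of $E$, and that this sign changes exactly when $r>1$. If $r=1$, then $V_+=0$. Otherwise there are four cases, with $\delta$ small throughout.

(a) If $E>0$ and $r<1$, then $V_+/V=(1-r)(1-c_+)\le1-r$.

(b) Let $E<0$ and $r<1$. Then $1-c=2w^2/(1+w^2)$ and $w_+-1/w_+=2|t_+|=2rw$. If $w\le2$, these identities give

$$\frac{V_+}V\le(1-r)(1-c)\frac{w_+}w=1-\frac{(w_+-w)^2}{1+w^2}.$$

If $w>2$, then $|t|>3/4$ and $t_+=O(\delta)$. Hence $V_+/V\le\frac12(1+\sigma(H+1))+O(\delta)$.

In the remaining cases $r>1$, so $t=O(\delta)$, $|t_+|=r+O(\delta)$ and $r\le H+O(\delta)<5$.

(c) If $E>0$, then $V_+/V\le(r-1)/4\le0.9875+O(\delta)$.

(d) If $E<0$, then

$$\frac{V_+}V=8(r-1)(1-\sigma(r))+O(\delta)\le\frac{2r^2}{1+2r^2}+O(\delta)\le\frac{50}{51}+O(\delta).$$

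Here we used $8(r-1)\le2r^2$ and $1-\sigma(r)\le1/(1+2r^2)$.

Thus $V$ is nonincreasing, and orbits from the strip keep $|E|\le C_1\tau$. Take $\delta=C_1\tau$, fix $\eta>0$, and let

$$W=\{\eta\tau\le|t|\le\tau,\ |h(\theta)|\ge\eta\}.$$

On $W$ we have $V\asymp\tau$ and $w=1+O(\tau)$, while $r$ and $|t_+|$ are bounded away from zero. By (a)–(d), each visit to $W$ reduces $V$ by a fixed factor. An orbit therefore visits $W$ at most $m$ times, with $m$ independent of $\tau$.

By injectivity, the representations of a point in Lemma 3.3 correspond to visits of a single orbit to $W$. So the lemma applies with this $m$ and with $X\subset\Omega\setminus G$. It gives $\nu(W\setminus\mathcal S_\delta)\to0$, so this set has area $o(\tau)$. Letting $\eta\to0$ completes the proof. ∎

We turn to general $f$ under Assumption 3.1. Near $x^*$ the gradient determines the point. By the implicit function theorem, $\rho_+$ is a $C^3$ function of $(\theta,t,\rho)$ for bounded $t$ and small $|\rho|$, and it vanishes at $\rho=0$. Hence $u(\theta,t,\rho)$ is $C^2$, with $u(\theta,t,0)=t-h(\theta_+)$. Write $T_\rho$ for the state map given by (2.3), so that $T_0=T$. We now regard $\theta$ as a real variable.

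**Lemma 3.4** Suppose that Assumption 3.1 holds and $D^3f(x^*)\ne0$. Let $\Psi(\theta,\rho)$ be the state at $x_3$ when Algorithm 2.1 starts with $g_1=\rho e(\theta)$. There is a finite set of exceptional angles modulo $\pi$, including the eigendirections of $A$, with the following properties. On each compact interval avoiding this set, and for small $|\rho|$:

(i) $\Psi(\theta,0)=(P(\theta)+\pi,0)$. The restrictions of $\Psi$ to $\rho\ge0$ and $\rho\le0$ are diffeomorphisms onto regions on opposite sides of $t=0$.

(ii) The signed length of $g_3$ is a function $\varrho$ of the state at $x_3$, with $\varrho=O(t^2)$ and $\nabla\varrho=O(|t|)$.

**Proof** The value $u_2(\theta,\rho)$ of $u$ at the second iteration is $C^2$. It vanishes at $\rho=0$ by Lemma 2.2(iii). Since $P$ is a diffeomorphism, both claims follow from (2.3) wherever $\partial_\rho u_2(\theta,0)\neq0$.

Exact line searches and $d_1=-g_1$ give $s_1^Tg_2=0$ and $s_2^Ty_1=0$. By Taylor's formula,

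$$s_1^Tg_3=s_1^Ty_2-s_2^Ty_1=\tfrac12D^3f(x^*)[s_1,s_2,s_1+s_2]+O(\rho^4).$$

As $\rho\to0$, we have $s_1/\rho\to-e/(e^TAe)$ and $(s_1+s_2)/\rho\to-A^{-1}e$. Write $e=(a,b)$ in eigenvector coordinates. The coefficient of $\rho^3$ is then a nonvanishing multiple of

$$ab\;D^3f(x^*)\big[(a,b),\ (a/\mu_1,b/\mu_2),\ (b/\mu_1,-a/\mu_2)\big].$$

In the cubic factor, the coefficients of $a^3$ and $b^3$ are $-f_{112}/(\mu_1\mu_2)$ and $f_{122}/(\mu_1\mu_2)$. If both vanish, that factor equals $f_{111}a^2b/\mu_1^2-f_{222}ab^2/\mu_2^2$. So the expression is not identically zero, and it has finitely many zeros on the circle. At every other angle $|u_2|\ge\|g_3\|/\|g_2\|\ge|\rho|/C$, as required. ∎

**Theorem 3.2** Suppose that Assumption 3.1 holds and $D^3f(x^*)\neq0$. Let $U$ be the set of starting points from which Algorithm 2.1 never restarts, converges to $x^*$, and satisfies (1.4). Then

$$\liminf_{\epsilon\to0}\frac{\operatorname{area}\{x\in U:\|x-x^*\|\le\epsilon\}}{\pi\epsilon^2}>0.$$

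If $\kappa\le100$, the limit exists and equals $1$.

**Proof** Fix $\eta>0$. Fix also a finite union $F\subset[0,\pi)$ of compact intervals avoiding, modulo $\pi$, the images under $P$ of the exceptional angles. Put

$$B_\tau=\{\theta\in F,\ \eta\tau\le|t|\le\tau\},$$

and let $S$ be a compact subset of $B_\tau\cap\mathcal S_{C_1\tau}$. We show that the orbits from $S$ are followed by true runs, with almost no loss of area.

*Step 1: estimates along a model orbit.* For $z\in S$, put $z_n=T^nz$ and $E_n=|E(z_n)|$. Then $E_0\asymp\tau$ and $E_n\le C_1\tau$. With a large constant $C_0\ge3$, define

$$m_n=C_0E_n^{-1/20},\qquad M_n=\prod_{j<n}m_j,\qquad p_n=\prod_{j<n}r_j.$$

By (2.4) and Lemma 3.1(ii),

$$E_{n+1}\ge E_n/m_n,\qquad\|DT(z_n)^{-1}\|\le m_n/2.\tag{3.8}$$

In particular $E_n\ge\tau/(CM_n)$.

Since $|u(z_n)|\ge E_n/C$, the function $u(\zeta,\rho)$ keeps its sign when $\|\zeta-z_n\|+|\rho|\le E_n/C_0$. In this region the ratio $r$ lies between $r_n/2$ and $2r_n$. Moreover, the true iteration is $C^2$ there, with first and second derivatives bounded by $C_0$.

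Put $v_n=p_nM_{n+1}^4$. By (3.2) and (3.8), for small $\tau$,

$$v_{n+2}/v_n\le CE_{n+1}^{0.59}\le\tfrac12,\qquad v_0+v_1\le C\tau^{-0.41}.$$

Hence

$$\sum_{n\ge0}p_nM_{n+1}^4\le C\tau^{-1/2}.\tag{3.9}$$

Choose $C_2$ so that $|\varrho|\le C_2\tau^2$ within distance $\eta\tau/2$ of $B_\tau$. Define

$$a_n=C_2\tau^22^np_n,\qquad b_n=\frac{C_0}{M_n}\sum_{j\ge n}a_jM_{j+1}.$$

The series converges uniformly, so these numbers depend continuously on $z\in S$. By (3.9),

$$b_n=m_n(b_{n+1}+C_0a_n),\qquad a_n\le b_n\le\frac{C\tau^{3/2}}{M_nM_{n+1}^2}\le C\tau^{1/2}E_n.\tag{3.10}$$

*Step 2: true orbits.* By (3.8), (3.10) and the inverse function theorem, $T$ has a continuous inverse branch $\Gamma_n$ on the disc of radius $b_n/m_n$ about $z_{n+1}$. Its values lie in the disc of radius $b_n$ about $z_n$.

Fix $N$. Given points $\zeta_0,\dots,\zeta_{N-1}$ with $\|\zeta_n-z_n\|\le b_n$, put $\zeta_N=z_N$ and $\rho_0=\varrho(\zeta_0)$. Compute $\rho_{n+1}$ from $(\zeta_n,\rho_n)$ as in Lemma 2.1. Induction gives $|\rho_n|\le a_n$. Now set

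$$\hat\zeta_n=\Gamma_n\big(\zeta_{n+1}-T_{\rho_n}(\zeta_n)+T(\zeta_n)\big),\qquad n<N.$$

By (3.10), this is a continuous self-map of a product of discs. Brouwer's theorem gives a fixed point. It is a true orbit satisfying

$$\rho_0=\varrho(\zeta_0),\qquad\|\zeta_n-z_n\|\le b_n,\quad|\rho_n|\le a_n\quad(n\le N),\qquad\zeta_N=z_N.\tag{3.11}$$

*Step 3: area.* Let $Z_N$ be the compact set of points $\zeta_0$ whose true orbit satisfies (3.11) for some $z\in S$. This $z$ is unique, because $T^N$ is injective on $S$. So $\zeta_0\mapsto z$ is a continuous map of $Z_N$ onto $S$. Locally it agrees with the $C^1$ map defined by $T^Nz=\zeta_N(\zeta_0)$.

Let $X_n$ and $Y_n$ be the derivatives of $\zeta_n$ and $\rho_n$ with respect to $\zeta_0$ along the true iteration. Then

$$\|X_n\|\le CM_n,\qquad\|Y_0\|\le C\tau,\qquad\|Y_{n+1}\|\le3r_n\|Y_n\|+Ca_nM_n.$$

Divide the last inequality by $3^{n+1}p_{n+1}$, use $1/r_n\le CM_n/\tau$, and sum. This gives $\|Y_n\|\le C\tau p_nM_n^3$. Furthermore,

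$$\|X_{n+1}-DT(z_n)X_n\|\le C(b_nM_n+\|Y_n\|).$$

Telescoping and using (3.8)–(3.10), we find

$$\big\|(DT^N(z))^{-1}X_N-I\big\|\le C\sum_nM_{n+1}(b_nM_n+\|Y_n\|)\le C\tau^{1/2}.$$

Hence $\operatorname{area}Z_N\ge(1-C\tau^{1/2})\operatorname{area}S$, uniformly in $N$.

All the sets $Z_N$ lie within $C\tau^{3/2}$ of $B_\tau$. The set $Z$ of points that belong to infinitely many of them therefore satisfies the same area bound. If $\zeta_0\in Z$, compactness of $S$ gives one $z\in S$ for which the inequalities in (3.11) hold for all $n$. Each true gradient ratio is then within a factor $2$ of $r_n$, so the true run satisfies (3.5). By Lemma 3.4, it is a run of Algorithm 2.1 from a point of $U$.

*Step 4: density.* By Theorem 3.1, we can fix $F$ and $\eta$ so that, for all small $\tau$, there is a choice of $S$ with area at least $\tau/C$. The set $\Psi^{-1}(Z)$ has $|\rho|\asymp\tau$ and has $(\theta,\rho)$-area at least $\tau/C$. The corresponding gradients $g_1$ thus occupy area at least $\tau^2/C$ in a disc of radius $C\tau$. Since $\nabla f$ is a local diffeomorphism, $U$ has positive lower density at $x^*$.

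If $\kappa\le100$, then for every $F$ and $\eta$ we can choose $S$ to fill a proportion $1-o(1)$ of $B_\tau$. By Step 3, so does $Z$. For suitable $F$ and $\eta$, all but an arbitrarily small proportion of the starts with $\|g_1\|\le\epsilon$ are mapped by $\Psi$ into $B_\tau$, with $\tau\asymp\epsilon$ and bounded distortion of relative area. Hence $U$ has density one. ∎

## 4 An Example

The first test problem in [3] is Rosenbrock's function

$$f(\xi_1,\xi_2)=100(\xi_2-\xi_1^2)^2+(1-\xi_1)^2.$$

At $x^*=(1,1)$ its Hessian has trace $1002$ and determinant $400$, and $f_{111}=2400$. Thus $\kappa\approx2508$ and $2\sqrt\kappa/(1+\kappa)=40/1002$, far above the value $\varepsilon_1=10^{-12}$ used in [3].

Here $H\approx25$, so by (2.4) one iteration of the model map can multiply the size of an arbitrarily small defect by about $24$. Nevertheless, Theorem 3.2 shows that with exact line searches a positive proportion of the starting points near $(1,1)$ give the superlinear rate (1.4).
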